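# Stable Cost Recovery in Single-Period Metric Inventory Centralization Games with Concave Ordering Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-period inventory centralization games with several warehouses, concave ordering costs and arbitrarily correlated demands. The core of such a game can be empty, so we ask how much of the total cost can be allocated without overcharging any coalition. Suppose that transportation costs form a metric, and that the warehouses have a common holding cost no larger than any lost-sales penalty. We prove that one quarter of the cost can always be allocated, and one third if the holding cost is zero. With explicitly listed scenarios and piecewise linear ordering costs, dual prices give such an allocation in polynomial time, and the proof yields a 4-approximation algorithm for the centralized problem. We also show that the fraction 0.62 cannot be guaranteed, and that no constant fraction can be guaranteed when holding costs differ arbitrarily.

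**Key Words:** Inventory Centralization, Approximate Core, Concave Cost, Stochastic Programming, Facility Location.

## 1 Introduction

Consider retailers who stock a product in shared warehouses before their demands are known, and ship it afterwards to wherever it is needed. They gain from pooling risk (Eppen [8]), and also from sharing fixed charges and quantity discounts. The alliance is stable if no group of retailers pays more than it would on its own.

With linear ordering costs, the whole cost can be allocated in a stable way. Chen and Zhang [5] derive this from stochastic programming duality and then turn to concave ordering costs. They prove that the core remains non-empty in the newsvendor game, where cost parameters are identical and transportation is free. For a network they give a sufficient condition, and observe that the core may be empty.

This leaves open how unstable a network can be when it has economies of scale, transportation costs and random demand at once. The fraction of the cost that can be recovered might tend to zero as the network grows, or as demands become more variable. We show that this does not happen in metric networks, under a condition on holding costs.

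### 1.1 Closely related research

Müller et al. [17] prove that the newsvendor game has a non-empty core, and Özen et al. [18] do so for networks with linear costs. Chen [4] extends the newsvendor result of [5] to price-dependent demand and more general discounts. Chen and Zhang [6] treat deterministic lot sizing at one location. Du et al. [7] characterize approximate cores of nonlinear optimization games by the gap of a relaxation. The work in the present paper lies in bounding such a gap.

With deterministic demand, our model contains the facility location game. Goemans and Skutella [10] show that its largest stable allocation equals the value of the standard linear relaxation. In a metric, Li's analysis [14] therefore recovers the fraction $1/1.488>0.67$. Concave facility costs are handled by Hajiaghayi et al. [12].

Constant approximation factors are known for two-stage stochastic facility location, where an open facility has unlimited supply (see Byrka and Srinivasan [2]). Soft-capacitated and concave variants are treated in [22], by reduction to costs that are linear in the number of clients served. Location-inventory models such as Shen et al. [20] assign retailers to warehouses before demand is seen. Fafe and Goyal [9] study the metric multi-location newsvendor without economies of scale.

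In our model, stock is bought in advance and serves different retailers in different scenarios. We know of no earlier constant guarantee for it, for either cost recovery or optimization. When leftovers are free, general results on subadditive functions recover a fraction of order $1/\log n$ for $n$ retailers [1].

### 1.2 Our results and approach

Throughout, transportation costs are metric, and each warehouse has its own nondecreasing concave ordering cost.

- If the warehouses have a common holding cost $h$ that is at most every lost-sales penalty, a stable allocation recovers $1/4$ of the optimal cost. If $h=0$, it recovers $1/3$. This holds for every network size and every nonnegative demand vector with finite mean (Theorem 2).
- Under the same assumptions, with listed scenarios and piecewise linear ordering costs, we compute in polynomial time stable prices and a plan that costs at most four times their revenue (Theorem 3).
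- Under the same assumptions on holding costs and penalties, the fraction $0.62$ cannot be guaranteed (Theorem 4). The worst case is thus strictly worse than for the metric facility location game.
- For general holding costs and penalties, the guaranteed fraction is of exact order $1/\kappa$, where $\kappa$ is a ratio of overage costs defined in Subsection 4.3 (Corollary 1 and Theorem 5).

We do not determine the best constant between $1/4$ and $0.62$.

The proof combines the plans of overlapping coalitions into a fractional plan, and then rounds it. Moving each fractional order to the nearest open warehouse does not work. Rarely used stock may be affordable only at a low unit price, and the nearest warehouse may charge far more.

We therefore sort the sources of each realized demand by unit price and cut them at the median. The cheaper half determines *where* to order, and the dearer half determines *how much*. Stock from the dearer half can then be moved to an open source that is no more expensive. Stock priced below $h$ needs separate treatment, because increasing it could create large holding costs.

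The split is related to the filtering of Lin and Vitter [15], who sort by distance. Two further ingredients are adapted from earlier work, and we prove them in the forms needed. The first is the primal-dual method of Jain and Vazirani [13], applied to facility location with priorities (Mahdian [16]), with ordered pruning as in Shmoys et al. [21]. The second is a randomized form of greedy augmentation [11, 3].

Section 2 defines the game, and Section 3 gives the relaxation and its dual. Section 4 proves the guarantees, and Section 5 proves their limits. Section 6 concludes.

## 2 Preliminaries

### 2.1 Cooperative Games

Let $N$ be a finite set of players and $C(S)\ge0$ the cost of coalition $S\subseteq N$. Write $l(S)=\sum_{j\in S}l_j$.

**Definition 1.** *A vector $l\in\mathbb R^N$ is stable if $l(S)\le C(S)$ for all $S\subseteq N$. It is in the $\alpha$-core if, in addition, $l(N)\ge\alpha C(N)$.*

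The 1-core is the core. Weights $\lambda_S\ge0$ on the nonempty coalitions are *balanced* if $\sum_{S\ni j}\lambda_S=1$ for every $j$. As in the Bondareva–Shapley theorem [19], linear programming duality gives

$$\max\{l(N): l\text{ stable}\}=\min\Big\{\sum_S\lambda_SC(S):\lambda\text{ balanced}\Big\}.\tag{1}$$

### 2.2 The Inventory Model

There is a finite set $W$ of warehouses and a set $N$ of retailers. Retailer $j$ has demand $d_j(\omega)\ge0$ with finite mean, and the joint distribution is arbitrary. Coalition $S$ may use a set $W(S)\subseteq W$ of warehouses, where $W(N)=W$. In our examples, $W(S)=W$ for all nonempty $S$.

Ordering $y$ units at warehouse $i$ costs $c_i(y)$. The function $c_i$ is concave and nondecreasing, with $c_i(0)=0$. It may jump at zero, so fixed charges are included. Such a function is subadditive.

Shipping a unit from $i$ to $j$ costs $s_{ij}$, where $s$ is a metric on $W\cup N$ (zero distances are allowed). A unit left at warehouse $i$ costs $h_i\ge0$, and a unit of lost demand at $j$ costs $p_j\ge0$.

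A *plan* for $S$ consists of deterministic orders $y_i\ge0$ and measurable shipments $x_{ij}(\omega)\ge0$, for $i\in W(S)$ and $j\in S$. The leftovers $u_i=y_i-\sum_jx_{ij}$ and lost sales $v_j=d_j-\sum_ix_{ij}$ must be nonnegative. We define $C(S)$ as the infimum, over all plans, of

$$\sum_ic_i(y_i)+\mathrm E\Big[\sum_{i,j}s_{ij}x_{ij}+\sum_ih_iu_i+\sum_jp_jv_j\Big].$$

Our main results use the following condition.

**Assumption H.** *All warehouses have the same holding cost $h$, and $h\le p_j$ for every $j$.*

**Remark 1.** With a common holding cost, this is the model of [5, Subsection 4.1] with metric transportation costs and with warehouses allowed to keep stock, as in [5, Remark 2]. Placing one warehouse at each retailer gives lateral transshipment.

Facility location games on a line have non-empty cores [10]. Random demand can destroy the core even on two points.

**Example 1.** Three retailers are located at warehouse 1, where $c_1(y)=y$. Warehouse 2 is at distance 2 and charges 1 for any positive order. Let $h=0$ and $p_j=10$. Demand is $(1,0,0)$ with probability $0.9$ and $(0,1,1)$ otherwise.

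Then $C(\{1,2\})\le1$, $C(\{1,3\})\le1$ and $C(\{2,3\})\le1.4$, so a stable allocation raises at most $1.7$. Without warehouse 2, the grand coalition pays at least $y_1+(2-y_1)^+\ge2$. With it, the cost is at least $1+y_1+1.8(1-y_1)^+\ge2$. Hence the core is empty.

## 3 A Fractional Relaxation

In this section the holding cost is a common $h$.

### 3.1 Fractional plans

A *contract* $k$ consists of a warehouse $i(k)$, a fixed charge $f_k\ge0$ and a unit price $a_k\ge0$ such that

$$c_{i(k)}(y)\le f_k+a_ky\qquad\text{for all }y\ge0.$$

Distances to a contract are distances to its warehouse. By subadditivity, orders under several contracts cost at most the sum of the contract charges.

A *fractional plan* uses a finite list $K$ of contracts, with repetitions allowed. It consists of nonnegative numbers $z_k,y_k$ and nonnegative measurable functions $x_{kj},u_k,v_j$ satisfying

$$\sum_kx_{kj}+v_j=d_j,\qquad\sum_jx_{kj}+u_k=y_k,\qquad x_{kj}\le z_kd_j.\tag{2}$$

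Its *value* is $V=F+A+T+H+P$, where

$$F=\sum_kf_kz_k,\quad A=\sum_ka_ky_k,\quad T=\mathrm E\sum_{k,j}s_{kj}x_{kj},\quad H=h\,\mathrm E\sum_ku_k,\quad P=\mathrm E\sum_jp_jv_j.$$

**Lemma 1.** *Given balanced weights and a plan for each coalition, there is a fractional plan whose value is the weighted sum of their costs.*

*Proof.* Let $(y^S,x^S)$ be the plan of $S$, with $x^S_{ij}=0$ for $j\notin S$. For each pair $(S,i)$ with $y_i^S>0$, take a supporting line of $c_i$ at $y_i^S$. Its slope and intercept are nonnegative, so it defines a contract $k$. Set

$$z_k=\lambda_S,\qquad y_k=\lambda_Sy_i^S,\qquad x_{kj}=\lambda_Sx^S_{ij},\qquad u_k=\lambda_Su_i^S,$$

and let $v_j=\sum_{S\ni j}\lambda_Sv_j^S$. The first constraint of (2) holds because the weights are balanced. The other two, and the claim about the value, hold term by term. □

### 3.2 Dual of the relaxation

Call an instance *explicit* if its data are rational, its scenarios are listed with their positive probabilities, and each $c_i(y)$ is given for $y>0$ as the minimum over a finite list of contracts. Let $K$ contain all these contracts. Minimizing $V$ subject to (2) is then a finite linear program. Its dual is

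$$\begin{aligned}\max\quad&\mathrm E\sum_j\pi_jd_j\\ \text{s.t.}\quad&\pi_j(\omega)\le p_j,\qquad\pi_j(\omega)\le s_{kj}+\gamma_k(\omega)+\varrho_{kj}(\omega),\\&\mathrm E\gamma_k\le a_k,\qquad\gamma_k(\omega)\ge-h,\\&\mathrm E\sum_j\varrho_{kj}d_j\le f_k,\qquad\varrho_{kj}(\omega)\ge0,\end{aligned}\tag{3}$$

for all $j,k,\omega$. Here $\pi_j$ is a price per unit of demand, $\gamma_k$ is the value of a unit of stock, and $\varrho_{kj}$ is a contribution to the fixed charge. The next lemma uses the restriction argument of [5].

**Lemma 2.** *For every feasible solution of (3), the allocation $l_j=\mathrm E[\pi_jd_j]$ is stable.*

*Proof.* Set the demands outside $S$ to zero. Since $\varrho\ge0$, the solution remains dual feasible. Every plan for $S$ gives a fractional plan of equal value for these demands: for each $i$ with $y_i>0$, put $z_k=1$ on one contract that attains $c_i(y_i)$. Weak duality gives $l(S)\le C(S)$. □

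## 4 Non-emptiness of the Approximate Core

All our guarantees follow from one rounding theorem.

**Theorem 1.** *Under Assumption H, every fractional plan of value $V$ can be converted into a plan for $N$ of cost at most $4V$. If $h=0$, the bound is $3V$.*

Fix a fractional plan. A contract with $z_k=0$ ships nothing and can be deleted, so assume that all $z_k>0$.

### 4.1 Splitting demand and moving stock

Call contract $k$ *cheap* if $a_k\le h$, and *expensive* otherwise. Write $A=A_c+A_e$ for the corresponding parts of $A$. Define

$$r_k=\max\{a_k,h\},\qquad e_k=\begin{cases}a_k&k\text{ cheap},\\0&k\text{ expensive},\end{cases}\qquad t_{kj}=e_k+s_{kj}.$$

We call $r_k$ the *rank* of $k$.

**The split.** For each retailer $j$, sort the contracts by increasing rank. Break ties by increasing $s_{kj}$, and then by a fixed order. Put lost sales last.

In each scenario, lay the amounts $x_{kj}$ and $v_j$ end to end along $[0,d_j]$ in this order, and cut at $d_j/2$. Use the superscript $-$ for the parts before the cut and $+$ for the parts after it. Then $x=x^-+x^+$, $v=v^-+v^+$, and

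$$\sum_kx^-_{kj}+v_j^-=\sum_kx^+_{kj}+v_j^+=d_j/2.$$

Split $T=T^-+T^+$ accordingly.

Call $(j,\omega)$ *active* if some $x^+_{kj}(\omega)>0$. In that case $v_j^-=0$. We define its *level* $\rho_j(\omega)$ as the largest rank of a contract with $x^-_{kj}(\omega)>0$.

Let $\beta_j=(2/d_j)\sum_{k\text{ cheap}}x^+_{kj}\in[0,1]$, with $\beta_j=0$ if $d_j=0$. Define $\hat v_j=2v_j^+$ and

$$(\hat y_k,\hat x_{kj})=\begin{cases}(y_k,\;x^+_{kj}+\beta_jx^-_{kj})&k\text{ cheap},\\(2y_k,\;2x^+_{kj})&k\text{ expensive}.\end{cases}$$

Put $\hat u_k=\hat y_k-\sum_j\hat x_{kj}$.

**Lemma 3.** *These quantities have the following properties.*

*(a) $\sum_k\hat x_{kj}+\hat v_j=d_j$ and $\hat u_k\ge0$.*

*(b) If $\hat x_{kj}(\omega)>0$, then $(j,\omega)$ is active and $r_k\ge\rho_j(\omega)$.*

*(c) $\sum_ks_{kj}\hat x_{kj}\le2\sum_ks_{kj}x^+_{kj}$.*

*(d) $h\,\mathrm E\sum_k\hat u_k\le H+A_e+P$.*

*Proof.* We have $\hat x_{kj}\le x_{kj}$ for cheap $k$ and $\hat x_{kj}\le2x_{kj}$ for expensive $k$. Hence $\hat u_k\ge0$.

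If $\beta_j=0$, then $\hat x_{kj}=2x^+_{kj}$ for all $k$, and (a)–(c) follow from the sorting.

If $\beta_j>0$, some cheap contract extends beyond the cut. The lower half then consists entirely of cheap contracts, and $\rho_j=h$. This gives (b). Moreover,

$$\beta_j\sum_{k\text{ cheap}}x^-_{kj}=\sum_{k\text{ cheap}}x^+_{kj},$$

which gives (a). By the tie-breaking rule, each contract used in the lower half is at least as close to $j$ as each cheap contract used in the upper half. This gives (c).

For (d), sum the balance equations in (2) and (a):

$$\sum_k\hat u_k=\sum_ku_k+\sum_{k\text{ expensive}}y_k+\sum_j(\hat v_j-v_j).$$

Multiply by $h$ and take expectations. Now use $h<a_k$ for expensive $k$, together with $\hat v_j-v_j\le v_j$ and $h\le p_j$. □

**An auxiliary location problem.** For each retailer $j$ and rank $r$, let $G_{jr}$ be the event that $(j,\omega)$ is active with level $r$. If this event has positive probability, create a *client* $q=(j,r)$ of weight $w_q=\mathrm E[d_j\mathbf 1_{G_{jr}}]>0$. There are finitely many clients. On the remaining null events we ship nothing, and we ignore them below.

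Contract $k$ is *admissible* for $q=(j,r)$ if $r_k\le r$. Write $t_{kq}=t_{kj}$. A set $O\subseteq K$ is a *cover* if it contains an admissible contract for every client. For a cover, let

$$f(O)=\sum_{o\in O}f_o,\qquad D_q(O)=\min\{t_{oq}:o\in O\text{ admissible for }q\},\qquad D(O)=\sum_qw_qD_q(O).$$

**Lemma 4.** *For every cover $O$, there is a plan for $N$ of cost at most*

$$f(O)+D(O)+4T^++4A_e+2H+4P.\tag{4}$$

*If $h=0$, its ordering cost is at most $f(O)+2A$, and its expected transportation and penalty cost is at most $D(O)+4T^++2P$.*

*Proof.* For each $k$, let $\sigma(k)$ minimize $e_o+s_{ok}$ over all $o\in O$ with $r_o\le r_k$. If there is no such $o$, then $\hat x_{kj}=0$ for all $j$ by Lemma 3(b), and we omit $k$. Otherwise, buy $\hat y_k$ units under contract $\sigma(k)$ and ship $\hat x_{kj}$ of them to $j$. By Lemma 3(a), this is a plan. Its fixed charges are at most $f(O)$, and its expected penalty cost is at most $2P$.

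Suppose that $\hat x_{kj}(\omega)>0$. Let $q=(j,\rho_j(\omega))$, and let $o$ attain $D_q(O)$. By Lemma 3(b), $r_o\le r_k$, so $o$ was a candidate for $\sigma(k)$. Therefore

$$t_{\sigma(k)j}\le e_{\sigma(k)}+s_{\sigma(k)k}+s_{kj}\le e_o+s_{ok}+s_{kj}\le D_q(O)+2s_{kj}.$$

Lemma 3(a) and (c) now give

$$\mathrm E\sum_{k,j}t_{\sigma(k)j}\,\hat x_{kj}\le D(O)+4T^+.\tag{5}$$

It remains to bound the purchase costs. If $k$ is expensive, then $a_{\sigma(k)}\le r_{\sigma(k)}\le a_k$, so its stock costs at most $2a_ky_k$. If $k$ is cheap, then so is $\sigma(k)$, and in every scenario

$$a_{\sigma(k)}\hat y_k\le e_{\sigma(k)}\sum_j\hat x_{kj}+h\hat u_k.$$

The left side of (5) covers the first term on the right, as well as all transportation. Adding the holding cost, the total is at most

$$f(O)+D(O)+4T^++2A_e+2P+2h\,\mathrm E\sum_k\hat u_k.$$

Lemma 3(d) gives (4). If $h=0$, cheap contracts have unit price zero, and the two separate bounds follow from the same estimates. □

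### 4.2 Choosing where to order

The lower halves give a fractional solution of the auxiliary problem. For $q=(j,r)$, put

$$\xi_{kq}=2\,\mathrm E[x^-_{kj}\mathbf 1_{G_{jr}}]/w_q.$$

Then $(\xi_{kq})_k$ is a probability vector supported on admissible contracts, and $\xi_{kq}\le2z_k$ by (2). Since $\sum_jx^-_{kj}\le y_k$,

$$B:=\sum_{q,k}w_q\xi_{kq}t_{kq}\le2T^-+2A_c.\tag{6}$$

The next two lemmas are proved in the Appendix.

**Lemma 5.** *For every $\theta>0$, there is a cover $O$ with $f(O)+\theta D(O)\le2F+3\theta B$.*

**Lemma 6.** *Let $L$ be a finite set and let $\zeta_k>0$ for $k\in L$. There are a number $\theta\in(0,1/e]$ and bounded random integers $n_k\ge0$, with $\mathrm En_k=\zeta_k$, that have the following property. For every probability vector $\xi\le\zeta$, there are random nonnegative weights $b_*(\xi)$ and $b_k(\xi)$, $k\in L$, that sum to one, are continuous in $\xi$, and satisfy*

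$$b_k\le n_k\xi_k/\zeta_k,\qquad\mathrm Eb_k=(1-\theta)\xi_k,\qquad\mathrm Eb_*=\theta.$$

The randomness in Lemma 6 is independent of demand and is resolved before orders are placed.

*Proof of Theorem 1.* *Case 1: general $h$.* Apply Lemma 6 with $L=K$ and $\zeta_k=2z_k$. Let $O$ be the cover that Lemma 5 gives for the resulting $\theta$, and put $O'=O\cup\{k:n_k>0\}$.

For a client $q$, use the weights of the vector $(\xi_{kq})_k$. If $b_k>0$, then $k$ lies in $O'$ and is admissible for $q$. Hence $D_q(O')\le b_*D_q(O)+\sum_kb_kt_{kq}$, and

$$\begin{aligned}\mathrm E[f(O')+D(O')]&\le f(O)+2F+\theta D(O)+(1-\theta)B\\&\le4F+(1+2\theta)B\\&\le4F+4T^-+4A_c.\end{aligned}$$

The last step uses (6) and $\theta<1/2$. Some outcome $O'$ meets this bound. Lemma 4 then gives a plan of cost at most $4(F+A+T+P)+2H\le4V$.

*Case 2: $h=0$.* Apply Lemma 6 with $L=K\cup\{0\}$, $\zeta_k=z_k$ and $\zeta_0=1$, where $0$ stands for lost sales. Take the cover $O$ of Lemma 5 for this $\theta$, and the corresponding plan of Lemma 4.

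In addition, buy $n_ky_k/z_k$ units under each contract $k$. This costs at most $\sum_kn_k(f_k+a_ky_k/z_k)$, which has mean $F+A$.

For each $(j,\omega)$ with $d_j>0$, use the weights of the vector $\xi_k=x_{kj}/d_j$, $\xi_0=v_j/d_j$. Multiply the old shipments and lost sales at $j$ by $b_*$. Ship $b_kd_j$ from the added stock of each $k$, and lose a further $b_0d_j$. The added stock suffices, because

$$\sum_jb_kd_j\le n_k\sum_jx_{kj}/z_k\le n_ky_k/z_k.$$

Leftovers are free. Also $A_c=0$, so Lemma 5 and (6) give $f(O)+\theta D(O)\le2F+6\theta T^-$. The mean cost of the new plan is therefore at most

$$\begin{aligned}&f(O)+2A+(F+A)+\theta\big(D(O)+4T^++2P\big)+(1-\theta)(T+P)\\&\qquad\le3F+3A+(1+5\theta)T+(1+\theta)P.\end{aligned}$$

Since $1+5/e<3$, some outcome costs at most $3V$. □

### 4.3 Stable allocations

We can now prove the main result.

**Theorem 2.** *Consider an inventory game with metric transportation costs, nondecreasing concave ordering costs and any nonnegative demands of finite mean. Under Assumption H, its $1/4$-core is non-empty. If $h=0$, its $1/3$-core is non-empty.*

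*Proof.* Take any balanced weights, and for each $S$ a plan of cost at most $C(S)+\varepsilon$. Lemma 1 and Theorem 1 give

$$C(N)\le4\sum_S\lambda_S\big(C(S)+\varepsilon\big),$$

with 3 in place of 4 if $h=0$. Let $\varepsilon\to0$ and apply (1). □

**Theorem 3.** *For an explicit metric instance satisfying Assumption H, a deterministic polynomial-time algorithm finds a stable allocation $l_j=\mathrm E[\pi_jd_j]$ and a plan for $N$ of cost at most $4l(N)$. Thus $l$ is in the $1/4$-core, and the plan costs at most $4C(N)$. If $h=0$, the factor 4 can be replaced by 3.*

*Proof.* Solve the relaxation and its dual (3). The allocation is stable by Lemma 2, and $l(N)=V$ by strong duality. We may take $z_k\le1$. The constructions of Subsection 4.1 take polynomial time. The Appendix shows that the same holds for Lemma 5, and that the random choices in Lemma 6 can be fixed in polynomial time. Now apply Theorem 1. □

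We next drop Assumption H. Let $\underline a_i=\inf_{y>0}c_i(y)/y$ be the lowest unit price at warehouse $i$, and let $\eta$ be the smallest of all the numbers $h_i$ and $p_j$. We say that the *overage ratio is at most* $\kappa\ge1$ if

$$\underline a_i+h_i\le\kappa(\underline a_i+\eta)\qquad\text{for all }i.$$

For instance, the ratio is at most 2 whenever $h_i\le\underline a_i$ for all $i$.

**Corollary 1.** *A metric inventory game with overage ratio at most $\kappa$ has a non-empty $1/(4\kappa)$-core.*

*Proof.* Replace every $h_i$ by $\eta$. The resulting game $C'\le C$ satisfies Assumption H. In any plan,

$$(h_i-\eta)\mathrm Eu_i\le(\kappa-1)(\underline a_i+\eta)\mathrm Eu_i\le(\kappa-1)\big(c_i(y_i)+\eta\,\mathrm Eu_i\big).$$

Hence $C\le\kappa C'$. Any allocation in the $1/4$-core of $C'$ therefore lies in the $1/(4\kappa)$-core of $C$. □

## 5 Limits on Cost Recovery

Some assumption on transportation costs is needed. Without the triangle inequality, the deterministic game contains set cover, and the recoverable fraction can be of order $1/\log n$. This section gives two limits that hold in a metric. The first combines the distances 1 and 3 used by Guha and Khuller [11] with a random demand pattern.

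**Theorem 4.** *There is a metric inventory game that satisfies Assumption H, has the same ordering cost at every warehouse, and has an empty $0.62$-core.*

*Proof.* Take $g^2$ warehouses, where $g\ge2$. Each charges $1/5$ for any positive order. There is one retailer for every set $J$ of $g$ warehouses. Use the shortest-path metric of the incidence graph, so $s_{iJ}=1$ if $i\in J$ and $s_{iJ}=3$ otherwise. Let $h=2$ and $p_J=3$.

A scenario is a uniformly random partition of $W$ into $g$ blocks of size $g$. The retailers corresponding to the blocks have demand 1, and all others have demand 0.

The coalition $\{J:i\in J\}$ always has total demand 1, so its cost is at most $6/5$. Weight $1/g$ on each of these $g^2$ coalitions is balanced. A stable allocation therefore raises at most $6g/5$.

Now consider the grand coalition. Ordering nothing costs $3g$. Otherwise, suppose that it orders a total of $Y$ units at $\mu g\ge1$ warehouses. Each unit of demand costs 3, unless it is served at distance 1. The cost is thus at least

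$$\frac{\mu g}5+3g-2\,\mathrm E\sum_{\text{blocks }J}\min\{1,y(J)\}+2(Y-g)^+,\tag{7}$$

where $y(J)=\sum_{i\in J}y_i$.

If $Y>g$, scaling $y$ down to total $g$ lowers the sum over blocks by at most $Y-g$. In bounding (7), we may therefore assume $Y\le g$. The expectation in (7) is concave, symmetric and nondecreasing in $y$. On the given support, it is largest when every order equals $1/\mu$. Hence the cost divided by $g$ is at least

$$1+\mu/5+2\,\mathrm E(1-X/\mu)^+,\tag{8}$$

where $X$ is the number of ordering warehouses in a uniformly random block. This variable is hypergeometric with mean $\mu$.

Let $g\to\infty$, choose $\mu$ to minimize (8), and pass to a subsequence along which $\mu$ converges in $[0,\infty]$. If the limit is infinite, (8) diverges. If it is zero, then $\Pr(X=0)\ge1-\mu\to1$, and (8) tends to 3.

Otherwise, write $\mu$ for the limit. Then $X$ converges in distribution to a Poisson variable $Z$ with mean $\mu$. For every integer $m\ge0$, a telescoping sum gives

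$$\mathrm E(1-Z/\mu)^+\ge\mathrm E\big[(1-Z/\mu)\mathbf 1_{\{Z\le m\}}\big]=e^{-\mu}\mu^m/m!.$$

We claim that for each $\mu>0$, some $m$ satisfies

$$\mu/10+e^{-\mu}\mu^m/m!\ \ge\ 1/10+1/e=0.4678\ldots$$

- On $(0,1]$, take $m=0$. The left side decreases to the claimed value.
- On $[1,2]$, $[2,3]$ and $[3,4.7]$, take $m=1,2,3$, respectively. The left side is concave on $[m-\sqrt m,m+\sqrt m]$, so it suffices to check the endpoints. Equality holds at $\mu=1$, and all other endpoint values exceed $0.47$.
- For $\mu\ge4.7$, the first term suffices.

Thus $\liminf C(N)/g\ge6/5+2/e$. Since $(6/5)/(6/5+2/e)<0.62$, every sufficiently large $g$ gives the required game. □

The second result shows that the dependence on $\kappa$ in Corollary 1 is optimal up to a constant factor.

**Theorem 5.** *For every integer $\kappa\ge2$, there is a metric inventory game with two warehouses and overage ratio at most $\kappa$ in which no stable allocation recovers more than the fraction $4/\kappa$.*

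*Proof.* The warehouses are at distance 1. Ordering is free at warehouse 1, and $h_1=1$. Warehouse 2 charges 1 for any positive order, and $h_2=1/\kappa$. All penalties equal $\kappa^2$. The overage ratio is then at most $\kappa$.

Retailer 0 is located at warehouse 1, and retailers $1,\dots,\kappa$ are at warehouse 2. With probability $\kappa^{-2}$, retailers $1,\dots,\kappa$ each have demand 1 and retailer 0 has none. Otherwise, retailer 0 has demand $\kappa-1$ and the others have none.

If the grand coalition uses warehouse 2, it pays at least 1. If not, it pays at least

$$(1-\kappa^{-2})(y_1-\kappa+1)^++(\kappa-y_1)^+\ge3/4.$$

For $j\ge1$, coalition $N\setminus\{j\}$ can order $\kappa-1$ units at warehouse 1, at total cost at most $1/\kappa$. Coalition $N\setminus\{0\}$ can order $\kappa$ units at warehouse 2, at total cost at most 2. Weight $1/\kappa$ on each of these $\kappa+1$ coalitions is balanced. So every stable $l$ satisfies $l(N)\le3/\kappa\le(4/\kappa)C(N)$. □

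## 6 Concluding Remarks

In a metric network satisfying Assumption H, a fixed fraction of the cost can be recovered in a stable way, whatever the discounts and the demand distribution. For explicit instances, scenario prices of the kind proposed in [5] achieve this.

Theorem 2 also applies to a selling season. Suppose that orders are placed once, demands arrive over finitely many periods, shipments cannot anticipate later demand, and $h$ is charged on the final leftovers. Treat each retailer-period pair as a demand point. In Lemma 1 and Section 4, the new shipments to a point depend only on its demand, on the given shipments to that point, and on choices fixed in advance. They are therefore nonanticipative, and the same bounds hold.

Two questions remain open. The first is the best constant under Assumption H. The second is whether a constant fraction can be recovered in metric networks that order repeatedly over time at stationary concave costs.

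## Appendix: Proofs

### Proof of Lemma 5

Give each client a budget $\phi_q$, initially zero, and raise all unfrozen budgets at unit speed. Contract $k$ becomes *tight* at the first time $\tau_k$ at which

$$\sum_{q:\ k\text{ admissible for }q}w_q(\phi_q-t_{kq})^+=\frac{f_k}{3\theta}.\tag{9}$$

Freeze $q$ as soon as $\phi_q\ge t_{kq}$ for some tight admissible $k$, and call this $k$ the *witness* of $q$. Every client has an admissible contract, so every client eventually freezes. The left side of (9) stops growing once $k$ is tight, so it never exceeds the right side.

From now on, $\phi_q$ denotes the final budget. Say that $q$ *pays* $k$ if $k$ is admissible for $q$ and $\phi_q>t_{kq}$. The freezing rule has two consequences.

- If $k$ is the witness of $q$, then $\phi_q\ge\max\{\tau_k,t_{kq}\}$.
- If $q$ pays a tight contract $k$, then $\phi_q\le\tau_k$. Indeed, $q$ is frozen by time $\max\{\tau_k,t_{kq}\}$, and $\phi_q>t_{kq}$.

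Scan the tight contracts in order of nondecreasing rank. Add a contract to $O$ unless some client pays both it and a contract already in $O$. Each client then pays at most one member of $O$.

If $q$ pays $o\in O$, then $D_q(O)\le t_{oq}$, so

$$D_q(O)+3(\phi_q-t_{oq})\le3\phi_q.$$

Suppose instead that $q$ pays no member of $O$, and let $k$ be its witness. If $k\in O$, then $D_q(O)\le\phi_q$. Otherwise, some client $q'$ pays both $k$ and a contract $o\in O$ with $r_o\le r_k$. This $o$ is admissible for $q$, and $\phi_{q'}\le\tau_k\le\phi_q$. By the triangle inequality and $e_k\ge0$,

$$D_q(O)\le t_{oq}\le t_{oq'}+t_{kq'}+t_{kq}\le2\phi_{q'}+\phi_q\le3\phi_q.$$

Thus $O$ is a cover. Sum these bounds with weights $w_q$, and use (9) for the members of $O$. This gives

$$D(O)+f(O)/\theta\le3\sum_qw_q\phi_q.$$

Finally, $(\xi_{kq})_k$ is a probability vector on admissible contracts with $\xi_{kq}\le2z_k$. Hence

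$$\sum_qw_q\phi_q\le\sum_{q,k}w_q\xi_{kq}\big(t_{kq}+(\phi_q-t_{kq})^+\big)\le B+\frac{2F}{3\theta}.$$

The last two inequalities prove the lemma.

The procedure changes state only when a budget reaches some $t_{kq}$ or a contract becomes tight. There are polynomially many such events, and each is found by solving linear equations in one variable. □

### Proof of Lemma 6

Let $M=\max\{2,\lceil\sum_k\zeta_k\rceil\}$ and $\theta=(1-1/M)^M\in(0,1/e]$. Perform $M$ independent rounds. In each round, draw $k$ with probability $\zeta_k/M$, and draw nothing with the remaining probability. Let $n_k$ count the draws of $k$, so that $\mathrm En_k=\zeta_k$.

Given $\xi$, start with $b_*=1$ and all $b_k=0$. Whenever $k$ is drawn, multiply every weight by $1-\xi_k/\zeta_k$, and then add $\xi_k/\zeta_k$ to $b_k$. The weights remain nonnegative and sum to one. They are polynomials in $\xi$, and $b_k\le n_k\xi_k/\zeta_k$.

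Put $\xi_*=0$. Since $\sum_k\xi_k=1$, one round takes $b$ to a vector $b'$ with

$$\mathrm E[b'\mid b]=(1-1/M)\,b+\xi/M.$$

Iterating $M$ times gives the stated expectations.

For an explicit instance with all $z_k\le1$, both applications of the lemma have $M\le2|K|+2$. The cost bounds in the proof of Theorem 1 are affine in the counts and the weights. Their conditional expectations, given the earlier draws, can be computed from the recursion above. The draws can therefore be fixed one at a time, in polynomial time, without increasing the expected bound. □
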